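# The effective number of observations in learning with uniformly mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We study learning from $m$ strictly stationary $\phi$-mixing samples, with no assumption on how fast the coefficients $\phi_k$ tend to zero. For a uniformly bounded function class, the expected uniform deviation is controlled by the Rademacher average of an *independent* sample and the uniform bound, up to a factor $O(m^\varepsilon)$ for every $\varepsilon>0$. The bounded difference inequality and the uniform stability bound hold with $m$ replaced by $m e^{-c\Lambda_m}$, where $\Lambda_m=\sum_{k=2}^m\phi_k/(k\sqrt{\log k})=o(\sqrt{\log m})$. A lower bound for all estimators shows that, in the worst case under a given envelope for the $\phi_k$, this effective number of observations is correct up to constants, including the value of $c$. With bounded outputs, least square regression over bounded convex classes keeps its learning rate for independent samples up to a factor $m^{o(1)}$. So does regularized least square regression with source exponent $r\le1$ and capacity exponent $s>1-2r$.

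**Keywords** Least square regression · Uniformly mixing condition · Effective number of observations · Rademacher average · Stability

**Mathematics Subject Classifications** 68T05 · 62G08 · 60E15 · 60G10

## 1 Introduction

Let $X$ be a compact metric space, $Y=[-M,M]$, and $\rho$ a probability measure on $Z=X\times Y$. In least square regression one estimates $f_\rho(x)=\mathbb E(y|x)$ from a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ whose members have law $\rho$. Given a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, a standard estimator is

$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$

Sun and Wu [21] analyzed (1.1) for mixing samples by integral operators. For $\phi$-mixing samples they recovered their rate for independent samples when $\sum_k\phi_k^{1/2}<\infty$. They raised two further issues. First, they conjectured that the *effective number of observations* of Modha and Masry [13] is close to $m$ for exponentially strongly mixing sequences. Second, they asked whether other techniques for independent samples, including stability [3] and Rademacher averages [2], extend to dependent samples.

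We take up both issues for $\phi$-mixing samples. Extensions of these two techniques are known [14, 15], but they deteriorate when mixing is slow. If $\phi_k\asymp k^{-t}$, the blocking method [24] keeps about $m^{t/(1+t)}$ observations. The concentration inequalities of Rio [17] and of Kontorovich and Ramanan [11] keep about $m/(1+\sum_{k\le m}\phi_k)^2$, which does not tend to infinity when $t\le1/2$.

We show that the loss of a power of $m$ is never necessary. Both techniques work with $m^{1-o(1)}$ effective observations for every stationary $\phi$-mixing sequence. For bounded differences and stability, only a constant factor is lost once $\phi_k=O((\log k)^{-a})$ with $a>1/2$. For bounded differences the exponent $1/2$ cannot be lowered.

The results are stated in Section 2 and proved in Sections 3–7. The proofs compare the process with an independent copy of itself only up to a stopping time, and then start the comparison again.

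## 2 Main results

Throughout, $(z_i)_{i\in\mathbb Z}$ is strictly stationary with marginal $\rho$, all functions are measurable, and $m\ge2$. Write $\mathcal M_a^b=\sigma(z_a,\dots,z_b)$.

**Definition 2.1** The sequence is *uniformly mixing*, or *$\phi$-mixing*, if
$$\phi_k=\sup\big\{|P(B|A)-P(B)|:\ A\in\mathcal M_{-\infty}^0,\ P(A)>0,\ B\in\mathcal M_k^\infty\big\}\longrightarrow0 .$$

In [21] the past and the future are interchanged. Our statements are invariant under time reversal, so they hold with either convention.

For a class $\mathcal F$ of functions on $Z$, let
$$R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\sigma_if(z_i^*)\Big|,$$
where the $z_i^*$ are independent with law $\rho$ and the $\sigma_i$ are independent random signs.

**Theorem 2.2** *For every $0<\varepsilon\le1$ there are $\phi_*>0$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. If $\phi_g\le\phi_*$ for some $g\ge1$, then every countable class $\mathcal F$ of functions bounded in absolute value by $b$ satisfies*
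$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\big(f(z_i)-\mathbb Ef\big)\Big|\le C_\varepsilon\,g\,m^{\varepsilon}\big(R_m(\mathcal F)+b\big).$$

Every $\phi$-mixing sequence meets the hypothesis for every $\varepsilon$. There is no entropy condition, and $R_m$ is computed under $\rho$ itself. The theorem therefore applies to localized classes and to operator norms.

To state a sharp result, define
$$\Lambda_m(\phi)=\sum_{k=2}^m\frac{\phi_k}{k\sqrt{\log k}},\qquad m_\phi=m\,e^{-c_1\Lambda_m(\phi)},$$
where $c_1$ is an absolute constant fixed in Section 5. Let $g_0$ be the least $g$ with $\phi_g\le1/224$.

**Theorem 2.3** *Let the sequence be $\phi$-mixing, and let $F:Z^m\to\mathbb R$ change by at most $1/m$ when one argument changes. For $0<\eta<1$, with confidence $1-\eta$,*
$$|F(\mathbf z)-\mathbb EF(\mathbf z)|\le C_1\sqrt{\frac{\log(2/\eta)}{m_\phi}},$$
*where $C_1$ depends only on $g_0$.*

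The same sum limits every estimator, even when the regression function is constant.

**Theorem 2.4** *There is an absolute constant $c_2>0$ with the following property. Let $(a_k)$ be nonincreasing with $1/k\le a_k\le1$. For each $m$ there are two stationary sequences $(y_i)$ with values $\pm1$ and $\phi_k\le a_k$ for all $k$, such that any estimator $\hat f=\hat f(y_1,\dots,y_m)$ satisfies, for at least one of them,*
$$P\Big(|\hat f-\mathbb Ey_1|\ge c_2\,m^{-1/2}e^{c_2\Lambda_m(a)}\Big)\ge\frac14 .$$

For such an envelope tending to zero, the worst case effective number of observations is thus $m\exp(-\Theta(\Lambda_m(a)))$, up to factors independent of $m$. In particular, the bounded difference inequality holds over all sequences with $\phi_k\le a_k$, with a constant independent of $m$, *if and only if*
$$\sum_{k\ge2}\frac{a_k}{k\sqrt{\log k}}<\infty.\tag{2.1}$$

We now give three consequences for learning. An algorithm $\mathbf z\mapsto f_{\mathbf z}$ is *$\beta$-uniformly stable* for a loss $V$ if replacing one sample point changes $V(f_{\mathbf z},u)$ by at most $\beta$ for every $u\in Z$.

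**Corollary 2.5** *Let the sequence be $\phi$-mixing and the algorithm $\beta$-uniformly stable for a loss with values in $[0,1]$. With confidence $1-\eta$,*
$$\Big|\int V(f_{\mathbf z},u)\,d\rho(u)-\frac1m\sum_{i=1}^mV(f_{\mathbf z},z_i)\Big|\le C_2(1+m\beta)\sqrt{\frac{\log(2/\eta)}{m_\phi}},$$
*where $C_2$ depends only on $g_0$.*

Write $\|\cdot\|_{\rho_X}$ for the $L^2$ norm under the marginal of $\rho$ on $X$.

**Corollary 2.6** *Let the sequence be $\phi$-mixing, and let $\mathcal H\subset C(X)$ be a compact convex set of functions bounded by $M$. Let $f_{\mathcal H}$ and $f_{\mathbf z}$ minimize the expected and the empirical square loss over $\mathcal H$. Suppose that $u\ge M/\sqrt m$ and*
$$R_m\big(\{f-f_{\mathcal H}:f\in\mathcal H,\ \|f-f_{\mathcal H}\|_{\rho_X}\le u\}\big)\le mu^2/M .$$
*Then for every $\varepsilon>0$, with confidence $1-\eta$,*
$$\|f_{\mathbf z}-f_{\mathcal H}\|_{\rho_X}\le C_3\,m^\varepsilon u/\eta,$$
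*where $C_3$ depends only on $\varepsilon$ and $(\phi_k)$.*

Here $u$ is the local Rademacher rate for independent samples [1].

For (1.1), let $L_K$ be the integral operator of $K$, let $\kappa^2=\sup_xK(x,x)$, and put $\mathcal N(\gamma)=\operatorname{Tr}\big(L_K(L_K+\gamma I)^{-1}\big)$.

**Corollary 2.7** *Let the sequence be $\phi$-mixing. Suppose that $f_\rho\in L_K^r(L^2_{\rho_X})$ and $\mathcal N(\gamma)=O(\gamma^{-s})$, where $0<r\le1$, $0<s\le1$ and $2r+s>1$. Take $\gamma=m^{-1/(2r+s)}$. There are $C_4,c>0$, independent of $m$ and $\eta$, such that with confidence $1-\eta-C_4m^{-c}$,*
$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}\le\frac{C_4}{\sqrt\eta}\exp\Big(C_4\sum_{k\le m}\frac{\phi_k^{1/2}}k\Big)\,m^{-\frac r{2r+s}} .$$

The exponential factor is always $m^{o(1)}$, and it is bounded if $\sum\phi_k^{1/2}/k<\infty$. The power of $m$ is the one known for independent samples [6]. Since $s=1$ is always admissible, we obtain the leave one out exponent $r/(2r+1)$ (see [21, 25]) for all $0<r\le1$.

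We compare these results with earlier work.

1. For sums of real variables it is classical that $\phi$-mixing forces the variance to be at most $m^{1+o(1)}$, and $O(m)$ if $\sum\phi_k^{1/2}/k<\infty$; see [8, 19]. The doubling arguments below come from this theory. The use of stopping times under $\phi$-mixing follows Peligrad [16]. For $\phi_k=(\log k)^{-a}$ the classical condition requires $a>2$, while (2.1) requires $a>1/2$.

2. For general functions of the sample, the inequalities in [11, 17] lose only a constant when $\sum\phi_k<\infty$, and the stability bounds in [15] build on them. Samson's inequalities [18] use $\sum\phi_k^{1/2}$. They also give dimension free concentration for convex functions, which we do not address.

3. Deb and Mukherjee [7] obtain independent sample rates under long range $\beta$-mixing for classes whose bracketing entropy is large enough. Ziemann and Tu [26] avoid sample size deflation for the square loss under martingale noise and hypercontractivity. Sun and Lin [22] give capacity dependent rates for (1.1) under decay conditions on the $\alpha$-mixing coefficients. The mixing conditions in [7, 22] are of a weaker type than ours. Theorem 2.2 needs no decay rate and no structure on the class or the noise.

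## 3 Preliminaries

A function on $Z^n$ is *1-Lipschitz* if it changes by at most 1 when one argument changes. Replacing each $z_i$ by its cell in a finite partition of $Z$ preserves stationarity and does not increase $\phi_k$.

**Lemma 3.1** *Let $F$ be 1-Lipschitz on $Z^n$ and let $\mu$ be a probability measure on $Z^n$. Then $F$ is the limit in $\mu$-probability of uniformly bounded 1-Lipschitz functions, each depending only on the cells of its arguments in a finite partition of $Z$.*

*Proof* By Lusin's theorem, $F$ is continuous on a compact set $E$ of measure as close to 1 as we wish. Given a partition, put
$$\tilde F(z)=\inf_{z'\in E}\big\{F(z')+\#\{i:z_i,z_i'\text{ lie in different cells}\}\big\}.$$
This function is 1-Lipschitz, lies between $\inf F$ and $\sup F+n$, and is at most $F$ on $E$. Let the mesh tend to zero, and let $z''\in E$ be a limit point of near minimizers. Along the corresponding subsequence, $\liminf\tilde F(z)\ge F(z'')+\#\{i:z_i\ne z''_i\}\ge F(z)$. Hence $\tilde F\to F$ on $E$. □

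In Theorem 2.2 we may take $\mathcal F$ finite by monotone convergence, and then round the values of its members to a fine grid. So **in Sections 4 and 5 we assume that $Z$ is finite**. Given the history up to time $t$, the law of any finite block starting at time $t+g$ or later is then almost surely within total variation distance $\phi_g$ of its unconditional law.

For a bounded random vector $W$ in a finite dimensional normed space, with independent copies $W_1,W_2,\dots$, define
$$[W]_k=\mathbb E\Big\|\sum_{a=1}^k(W_a-\mathbb EW)\Big\| .$$
This is a seminorm, and it depends only on the law of $W$.

**Lemma 3.2** *If the law of $W'$ is at most $\omega$ times the law of $W$, then $[W']_k\le\omega[W]_k$.*

*Proof* We can realize $W$ as $\chi W'+(1-\chi)W''$, where $\chi,W',W''$ are independent and $\chi$ is Bernoulli with mean $1/\omega$. Then $\mathbb E(W-\mathbb EW\,|\,W')=(W'-\mathbb EW')/\omega$. Apply Jensen's inequality. □

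We use the symmetrization and contraction inequalities [12] freely. The following two known facts are needed only for Corollary 2.7.

**Lemma 3.3** *(i) If the sequence is $\phi$-mixing and $\xi$ takes values in a separable Hilbert space, then*
$$\mathbb E\Big\|\sum_{i=1}^m(\xi(z_i)-\mathbb E\xi)\Big\|^2\le Cm\exp\Big(C\sum_{k\le m}\phi_k^{1/2}/k\Big)\,\mathbb E\|\xi\|^2,$$
*with $C$ depending only on $(\phi_k)$.*

*(ii) Symmetric $d\times d$ matrices $A_i$ satisfy $\mathbb E\|\sum\sigma_iA_i\|\le\big(2\log(2d)\,\|\sum A_i^2\|\big)^{1/2}$.*

Part (i) is the second moment inequality in [19], applied to each coordinate, together with the bound $2\phi_k^{1/2}$ on the maximal correlation coefficient [5]. For (ii) see [23, Chapter 4].

## 4 Rough bounds

In this section we prove Theorem 2.2. Let $\xi(z)=(f(z)-\mathbb Ef)_{f\in\mathcal F}$, with the supremum norm. Put
$$S_{(a,a']}=\sum_{a<i\le a'}\xi(z_i),\qquad S_\ell=S_{(0,\ell]},\qquad R=\mathbb E\Big\|\sum_{i\le m}\sigma_i\xi(z_i^*)\Big\|.$$
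Then $\|\xi\|\le2b$, and symmetrization gives $R\le4R_m(\mathcal F)$. Set $U=4(R+b)$ and $\theta=\varepsilon/2$.

We first bound the effect of one arbitrarily selected point. Add a symbol $*$ to $Z$, with $\xi(*)=0$.

**Lemma 4.1** *Let $kn\le m$. Let $\zeta\in Z\cup\{*\}$ satisfy $P(\zeta=z)\le n\rho(z)$ for $z\in Z$, and $P(\zeta\ne*)\le u$. Then $[\xi(\zeta)]_k\le U(ku)^\theta$.*

*Proof* Let $p=P(\zeta\neq *)$, which we may assume positive. Draw $n$ independent points from $\rho$, and accept a point $z$ with probability $P(\zeta=z)/(n\rho(z))$. Let $\zeta'$ be the first accepted point, or $*$ if there is none. Then $P(\zeta'=z)=cP(\zeta=z)$ for $z\in Z$, where $c=(1-(1-p/n)^n)/p\in[\frac12,1]$.

So $\zeta'$ has the law of $\zeta$ retained independently with probability $c$. Symmetrization, Jensen's inequality and contraction give
$$[\xi(\zeta)]_k\le2\,\mathbb E\Big\|\sum_{a\le k}\sigma_a\xi(\zeta_a)\Big\|\le4\,\mathbb E\Big\|\sum_{a\le k}\sigma_a\xi(\zeta'_a)\Big\|\le4R,$$
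because the $\zeta_a'$ are selected from $kn\le m$ independent points. The triangle inequality also gives $[\xi(\zeta)]_k\le4bku$. Finally, $\min(1,ku)\le(ku)^\theta$. □

The next lemma turns closeness in total variation into domination of stopped paths. For a word $w$, we write $w_{<t}$ for its first $t-1$ letters. Fix $0<\delta\le1/2$ and put $\omega=(1+\delta)/(1-\delta)\le3$.

**Lemma 4.2** *Let $\mathbf w$ and $\mathbf w'$ be random words of length $\ell$ whose laws $Q$ and $Q'$ are within total variation distance $\delta^3/3$. There are random times $\tau,\tau'\in\{1,\dots,\ell+1\}$ such that:*

*(i) $\tau$ is a stopping time for $\mathbf w$, and $\tau'-1$ is a randomized stopping time for $\mathbf w'$;*

*(ii) $P(\tau\le\ell)\le2\delta$ and $P(\tau'\le\ell)\le2\delta$;*

*(iii) the law of $\mathbf w_{<\tau}$ is at most $\omega$ times the law of $\mathbf w'_{<\tau'}$.*

*Proof* For a word $w$ of length at most $\ell$, let $Q(w)$ and $Q'(w)$ be the probabilities of beginning with $w$. Call $w$ *good* if $Q(v)\le(1+\delta)Q'(v)$ for all its prefixes $v$. Prefixes include the empty word and $w$ itself.

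The set $E$ of words of length $\ell$ that are not good is a disjoint union of cylinders on which $Q>(1+\delta)Q'$. Hence $\delta^3/3\ge Q(E)\delta/(1+\delta)$, and $Q(E)\le\delta^2/2$.

If $w$ is good, $|w|<\ell$ and $Q(w)>0$, let $h(w)$ be the conditional $Q$-probability that the next letter destroys goodness. Otherwise let $h(w)=0$. Let $\bar h(w)$ be the sum of $h$ over the prefixes of $w$. Then $\mathbb E\bar h(\mathbf w)=Q(E)$, so
$$P(\bar h(\mathbf w)>\delta)\le\delta/2,\qquad P(\bar h(\mathbf w')>\delta)\le\delta/2+\delta^3/3\le\delta .$$

Let $\tau$ be the first $t\le\ell$ such that $\mathbf w_{<t+1}$ is not good or $\bar h(\mathbf w_{<t})>\delta$, and let $\tau=\ell+1$ if there is none. Put $\pi(w)=1$ if $|w|=\ell$ or $\bar h(w)>\delta$, and $\pi(w)=h(w)$ otherwise. Define $\tau'$ by reading $\mathbf w'$ letter by letter and stopping before letter $t$ with probability $\pi(\mathbf w'_{<t})$.

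Then (i) holds. We have $P(\tau\le\ell)\le\delta^2/2+\delta/2$. Since the stopping probabilities up to the time $\bar h$ exceeds $\delta$ sum to at most $\delta$, we also have $P(\tau'\le\ell)\le\delta+\delta$. This is (ii).

Suppose that $P(\mathbf w_{<\tau}=w)>0$. Then $w$ is good, and its proper prefixes have $\bar h\le\delta$. Consequently
$$P(\mathbf w_{<\tau}=w)=Q(w)\pi(w)\le(1+\delta)Q'(w)\pi(w).$$
On the other hand, with the product taken over the proper prefixes $v$ of $w$,
$$P(\mathbf w'_{<\tau'}=w)=Q'(w)\pi(w)\prod_v(1-h(v))\ge(1-\delta)Q'(w)\pi(w).$$
This proves (iii). □

Assume from now on that $\phi_g\le\delta^3/3$. Stopping times refer to the filtration generated by $z_1,z_2,\dots$ and by auxiliary variables independent of the process. For $2^j\le m$, let $A_j$ and $B_j$ be the least constants such that
$$[S_{2^j}]_k\le A_jk^\theta\qquad(k2^j\le m),$$
$$\big[1_{T<\infty}S_{(T,T+2^j]}\big]_k\le B_j\big(kP(T<\infty)\big)^\theta .\tag{4.1}$$
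Here (4.1) is required for all $k,n$ with $kn\le m$ and all stopping times $T$ with values in $\{0,\dots,n-2^j\}\cup\{\infty\}$. A point selected in any way from $z_1,\dots,z_n$ has law at most $n\rho$. So Lemma 4.1 gives $A_j\le B_j\le2^jU$.

**Lemma 4.3** *Put $E_j=5gU+4(2\delta)^\theta\sum_{i<j}B_i$. Then*
$$B_j\le\omega A_j+E_j,\qquad A_{j+1}\le\omega2^\theta A_j+E_j ,$$
*the second inequality holding when $2^{j+1}\le m$.*

*Proof* Let $\ell=2^j$, let $T,k,n$ be as in (4.1), and put $u=P(T<\infty)$. Let $W$ be a random vector determined by the history at time $T$. Let $(z_i')$ be an independent copy of the process, with sums $S'$. We claim that
$$\big[W+1_{T<\infty}S_{(T,T+\ell]}\big]_k\le\omega\big[W+1_{T<\infty}S'_\ell\big]_k+E_j(ku)^\theta.\tag{4.2}$$
If $\ell\le g$, this follows by applying Lemma 4.1 to each of the $2\ell$ points involved.

Suppose that $\ell>g$. On $\{T<\infty\}$, condition on the history at time $T$ and apply Lemma 4.2 to
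$$\mathbf w=(z_{T+g+1},\dots,z_{T+\ell}),\qquad\mathbf w'=(z'_{g+1},\dots,z'_\ell).$$
Split $S_{(T,T+\ell]}$ into four parts: the first $g$ points, the sum over $\mathbf w_{<\tau}$, the letter of $\mathbf w$ at position $\tau$, and the rest. The last two parts are present only if $\tau\le\ell-g$. By Lemma 4.1, the first and third parts contribute at most $(g+1)U(ku)^\theta$.

The rest is present with probability at most $2\delta u$. It starts after the stopping time $T+g+\tau$, and its length is less than $2^j$ and is known at that time. The binary expansion of the length cuts it into at most one block of each size $2^i$, $i<j$. Each block starts after a stopping time that is finite with probability at most $2\delta u$. By (4.1), the rest contributes at most
$$(2\delta)^\theta(ku)^\theta\sum_{i<j}B_i.\tag{4.3}$$

By Lemma 4.2(iii) and Lemma 3.2, in the remaining term we may replace $\mathbf w_{<\tau}$ by $\mathbf w'_{<\tau'}$, at the price of a factor $\omega$. The sum over $\mathbf w'_{<\tau'}$ is $S'_\ell$ minus its first $g$ terms and minus the terms after time $g+\tau'-1$. The first $g$ terms contribute at most $gU(ku)^\theta$.

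The time $g+\tau'-1$ is a stopping time for $(z_i')$, with $T$ and the history of $(z_i)$ included among the auxiliary variables. So the terms after it also contribute at most (4.3). Since $\omega\le3$, we obtain (4.2).

Take $W=0$ in (4.2). If $N$ is binomial with parameters $k$ and $u$, independence gives
$$[1_{T<\infty}S'_\ell]_k=\mathbb E[S_\ell]_N\le A_j\,\mathbb EN^\theta\le A_j(ku)^\theta .$$
This proves the first inequality. For the second, take $T=\ell$, $n=2\ell$ and $W=S_\ell$, and note that $[S_\ell+S_\ell']_k=[S_\ell]_{2k}$. □

*Proof of Theorem 2.2* Put $c=(2^\varepsilon-2^\theta)/2$. Choose $\delta$ so small that
$$\omega2^\theta+\frac{16(2\delta)^\theta}{2^\varepsilon-1}\le2^\varepsilon-c,$$
and set $\phi_*=\delta^3/3$ and $A=5gU/c$.

We show by induction that $A_j\le A2^{j\varepsilon}$ and $B_j\le4A2^{j\varepsilon}$. First, $A_0\le U\le A$. The bounds on $B_i$ for $i<j$ give
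$$E_j\le cA+\frac{16(2\delta)^\theta}{2^\varepsilon-1}A2^{j\varepsilon}\le(2^\varepsilon-\omega2^\theta)A2^{j\varepsilon}\le A2^{j\varepsilon}.$$
Lemma 4.3 then gives the bounds on $B_j$ and $A_{j+1}$.

Finally, the binary expansion of $m$ yields $\mathbb E\|S_m\|\le\sum_{2^j\le m}A_j\le2Am^\varepsilon/(2^\varepsilon-1)$. □

## 5 Refined bounds

We now prove Theorem 2.3. Write $\mathbb E_t$ for conditional expectation given $\mathcal M_{-\infty}^t$. For weights $w_1\ge\dots\ge w_n\ge0$, let $\mathrm{Lip}(w)$ be the set of functions of $(z_1,\dots,z_n)$ that change by at most $w_t$ when $z_t$ changes. Define
$$D(w)=\sup_{F\in\mathrm{Lip}(w)}\|\mathbb E_0F-\mathbb EF\|_\infty,\qquad\sigma(w)=\sup_{F\in\mathrm{Lip}(w)}(\operatorname{Var}F)^{1/2}.$$
As $Z$ is finite, $\mathrm{Lip}(w)$ is compact modulo constants. The bound $|\mathbb E_0F-\mathbb EF|\le D(w)$ therefore holds almost surely for all $F$ simultaneously.

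The first lemma says that the past moves the mean only by a small fraction of a standard deviation.

**Lemma 5.1** *If $\phi_g\le1/16$, then $D(w)\le4gw_1+16\phi_g\sigma(w)$.*

*Proof* Write $D=D(w)$ and $\sigma=\sigma(w)$. We may assume $g\le n$, since $D\le nw_1$. Fixing the first $g-1$ arguments of $F$ changes $\mathbb E_0F-\mathbb EF$ by at most $2(g-1)w_1$. So consider $F\in\mathrm{Lip}(w)$ that depends only on $z_g,\dots,z_n$ and has mean zero.

Let $M_t=\mathbb E(F|z_g,\dots,z_t)$ for $g-1\le t\le n$. Let $U_t$ be obtained from $F$ by integrating $(z_{t+1},\dots,z_n)$ against its unconditional law. The weights are nonincreasing, so stationarity gives $|\mathbb E_tF-U_t|\le D$. Conditioning on $z_g,\dots,z_t$ gives $|M_t-U_t|\le D$. Since $U_t$ changes by at most $w_1$ with $z_t$, we get
$$|M_t-M_{t-1}|\le w_1+2D,\qquad|\mathbb E_tF-M_t|\le2D.$$

Let $\tau$ be the first $t$ with $|M_t|>4\sigma$, and $\tau=n$ if there is none. By Doob's inequality $P(\tau<n)\le1/16$. This event depends only on $z_g,z_{g+1},\dots$, so $\mathbb E_01_{\tau<n}\le1/8$. The variable $M_\tau$ also depends only on these coordinates, has mean zero, and is bounded by $4\sigma+w_1+2D$. Therefore
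$$|\mathbb E_0F|\le|\mathbb E_0M_\tau|+\big|\mathbb E_0\big((\mathbb E_\tau F-M_\tau)1_{\tau<n}\big)\big|\le2\phi_g(4\sigma+w_1+2D)+\frac D4 .$$
Altogether $D\le2gw_1+8\phi_g\sigma+D/2$. □

With $F$ ranging over the 1-Lipschitz functions of $z_1,\dots,z_{2^j}$, define the random variables
$$D_j=\max_F|\mathbb E_0F-\mathbb EF|,\qquad V_j=\max_F\mathbb E_0(F-\mathbb E_0F)^2 .$$
Put $d_j=(\mathbb ED_j^2)^{1/2}$ and $v_j=(\mathbb EV_j)^{1/2}$. Let
$$s_0=1,\qquad s_{j+1}=\sqrt2\,(s_j+d_j),\qquad e_j=d_j/s_j .$$
Thus $s_{j+1}\ge\sqrt2s_j$ and $s_j=2^{j/2}\prod_{i<j}(1+e_i)$.

**Lemma 5.2** *We have $v_j\le s_j$ for all $j$.*

*Proof* Clearly $v_0\le1$. Let $\ell=2^j$ and let $F$ be 1-Lipschitz on $Z^{2\ell}$. Let $G(z_1,\dots,z_\ell)$ be obtained by integrating the second half against its unconditional law. Then $G$ is 1-Lipschitz and $|\mathbb E_\ell F-G|\le D_j'$, where a prime denotes the shift by $\ell$. Decomposing the conditional variance at time $\ell$ gives
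$$V_{j+1}\le\mathbb E_0V_j'+\Big(V_j^{1/2}+(\mathbb E_0D_j'^2)^{1/2}\Big)^2 .$$
Taking expectations, we get $v_{j+1}^2\le v_j^2+(v_j+d_j)^2$. The claim follows by induction. □

Lemma 5.1 bounds each $e_j$ separately. The next lemma shows that the same bound holds for all scales together, in the $\ell^2$ norm. This is the origin of the factor $\sqrt{\log k}$ in $\Lambda_m$.

**Lemma 5.3** *If $\phi_g\le1/224$, then for all $i\le n$,*
$$\Big(\sum_{j=i}^ne_j^2\Big)^{1/2}\le12\,g\,2^{-i/2}+224\,\phi_g .$$

*Proof* Denote the left side by $E$. Take $\nu_i,\dots,\nu_n\ge0$ with $\sum\nu_j^2\le1$. Put
$$u_j=\sum_{l=j}^n\frac{\nu_l}{s_l},\qquad w_t=\sum_{i\le l\le n,\ 2^l\ge t}\frac{\nu_l}{s_l}\quad(1\le t\le2^n).$$
Since $s_l\ge2^{(l-j)/2}s_j$, the Cauchy–Schwarz and Young inequalities give
$$w_1\le\sqrt2\cdot2^{-i/2},\qquad\Big(\sum_ju_j^2s_j^2\Big)^{1/2}\le\frac1{1-2^{-1/2}}<3.5 .\tag{5.1}$$

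We first bound $\sigma(w)$. Cut $(0,2^n]$ into the block $(0,2^i]$ and the blocks $(2^j,2^{j+1}]$, $i\le j<n$. Each length $2^j$ occurs at most twice, and on a block of length $2^j$ the weights are at most $u_j$.

For $F\in\mathrm{Lip}(w)$, let $G_p$ be obtained by integrating out all blocks after the $p$th, independently and each against its unconditional law. Then $G_0$ is constant and the last $G_p$ is $F$. If the $p$th block is $(t,t+2^j]$, write
$$G_p-G_{p-1}=(G_p-\mathbb E_tG_p)+(\mathbb E_tG_p-G_{p-1}).$$
The first terms are martingale differences with $L^2$ norm at most $u_jv_j\le u_js_j$. The second terms have $L^2$ norm at most $u_jd_j=u_js_je_j$. By (5.1),
$$\sigma(w)\le3.5\sqrt2+7E\le7(1+E).$$

If each $F_j$ is 1-Lipschitz in $z_1,\dots,z_{2^j}$, then $\sum_j\nu_jF_j/s_j\in\mathrm{Lip}(w)$. Given the past, choose $F_j$ with $\mathbb E_0F_j-\mathbb EF_j=D_j$. Lemma 5.1 yields, almost surely,
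$$\sum_{j=i}^n\nu_j\frac{D_j}{s_j}\le D(w)\le6g2^{-i/2}+112\,\phi_g(1+E).$$
Take the supremum over a countable dense set of vectors $\nu$, and then the $L^2$ norm. The left side becomes $E$. Since $112\phi_g\le1/2$, the lemma follows. □

**Proposition 5.4** *Let $J=\lceil\log_2m\rceil$. There are an absolute constant $c_1$ and a constant $C\ge1$ depending only on $g_0$ such that $H=Ce^{c_1\Lambda_m(\phi)/2}$ has the following property. For $j\le J$, every 1-Lipschitz function $F$ of $z_1,\dots,z_{2^j}$ satisfies*
$$(\operatorname{Var}F)^{1/2}\le H2^{j/2},\qquad\|\mathbb E_0F-\mathbb EF\|_\infty\le H2^{j/2}.$$

*Proof* Let $i\le J$ be a power of two with $i\ge8$ and $g:=2^{i/4}\ge g_0$. Note that $g\le m$. By Lemma 5.3 and the monotonicity of $\phi_k$,
$$\sum_{j=i}^{2i-1}e_j\le\sqrt i\,\big(12\cdot2^{-i/4}+224\,\phi_g\big),\qquad\sqrt i\,\phi_g\le8\sum_{2^{i/8}<k\le2^{i/4}}\frac{\phi_k}{k\sqrt{\log k}} .$$
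The ranges of $k$ for different $i$ are disjoint. The number of initial indices $j$ not covered in this way is bounded in terms of $g_0$, and for them we use $e_j\le2^j$. Hence
$$\sum_{j\le J}e_j\le C'+1792\,\Lambda_m(\phi),$$
with $C'$ depending only on $g_0$.

Now $\operatorname{Var}F\le v_j^2+d_j^2\le s_{j+1}^2$, and Lemma 5.1 gives $\|\mathbb E_0F-\mathbb EF\|_\infty\le4g_0+s_{j+1}$. Take $c_1=3584$. □

*Proof of Theorem 2.3* Fix $j\le J$ and put $u=H2^{j/2}$. Let $F$ be 1-Lipschitz in $z_1,\dots,z_{2^j}$, let $N_t=\mathbb E_tF$, and define $U_t$ as in Lemma 5.1. Then $|N_t-U_t|\le u$, and $|N_t-N_{t-1}|\le1+2u\le3u$.

As a function of the coordinates after $t$, $|F-U_t|$ is 1-Lipschitz and has unconditional mean at most $u$. Proposition 5.4 therefore gives $\mathbb E_t|F-N_t|\le3u$. By Doob's inequality, after any stopping time the martingale $N$ moves by more than $6u$ with conditional probability at most $1/2$.

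Iterating, the conditional probability given $\mathcal M_{-\infty}^0$ that $|F-N_0|>9un$ is at most $2^{-n}$ for each integer $n\ge 0$. With $\lambda=1/(20u)$ it follows that
$$\mathbb E_0e^{\lambda(F-\mathbb EF)}\le e^{1/20}\sum_{n\ge0}2^{-n}e^{9(n+1)/20}\le e^3 .$$

Keep this $\lambda$. For $j\le l\le J$, let $\psi_l$ be the supremum of $\|\log\mathbb E_0e^{\lambda(F-\mathbb EF)}\|_\infty$ over the 1-Lipschitz functions on $Z^{2^l}$. By Jensen's inequality the logarithm is at least $-\lambda H2^{l/2}$, so $\psi_j\le3$. For $F$ on $Z^{2^{l+1}}$ and $G$ as in Lemma 5.2, write
$$F-\mathbb EF=(F-G)+(G-\mathbb EG)+(\mathbb EG-\mathbb EF).$$
The last term is at most $H2^{l/2}$ in absolute value. Conditioning at the midpoint gives $\psi_{l+1}\le2\psi_l+2^{(l-j)/2}/20$. Hence $\psi_J\le4n$, where $n=2^{J-j}$.

Markov's inequality, applied to $F$ and $-F$, now shows that every 1-Lipschitz $F$ on $Z^{2^J}$ satisfies
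$$P\big(|F-\mathbb EF|>100H\sqrt{2^Jn}\big)\le2e^{-n}\qquad(n=1,2,4,\dots,2^J).$$
For $n>2^J$ the event is empty. Take for $n$ the least power of two with $n\ge\max\{1,\log(2/\eta)\}$, so that $n\le3\log(2/\eta)$. Apply the bound to $m$ times the function in the theorem. Lemma 3.1 extends the result to general $Z$. □

## 6 Lower bounds

In this section we prove Theorem 2.4. We pass Gaussian noise through a cascade of weak feedback filters, one for each dyadic scale. The mixing coefficients depend on the $\ell^2$ norm of the feedback strengths, while the amplification depends on their sum. The role of square summability is familiar from absolutely regular Gaussian processes [9] and from chains with complete connections [10].

Let $k_p=4^{2^{p+1}}$, and let $q$ be the least $p\ge0$ with $k_{p+1}\ge m$. Put $J=2^{q+1}-1$, so that $2^J\le4m$. Let $A_p=a_{k_p}$ for $p\le q$ and $A_{q+1}=0$. For $1\le j\le J$ define
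$$\lambda_j=2^{-p/2}(A_p-A_{p+1})/64\qquad(2^p\le j<2^{p+1}).$$
Then
$$\Big(\sum_{j\ge2^p}\lambda_j^2\Big)^{1/2}\le\frac{A_p}{64}.\tag{6.1}$$
Summation by parts gives, with absolute constants $c,C>0$,
$$\sum_j\lambda_j\ge\frac{1-2^{-1/2}}{64}\sum_{p\le q}2^{p/2}A_p\ge c\Lambda_m(a)-C.\tag{6.2}$$

Let $(w_t)_{t\in\mathbb Z}$ be independent standard normal variables, and let $\mu\in\{0,\delta\}$ with $\delta=1/(2\sqrt m)$. Set $v^{(J+1)}=w+\mu$. For $j=J,\dots,1$, let $v^{(j)}$ solve
$$v_t^{(j)}=v_t^{(j+1)}+b_t^{(j)},\qquad b_t^{(j)}=\lambda_j2^{-j/2}\tanh\Big(2^{-j/2}\sum_{i=1}^{2^j}v^{(j)}_{t-i}\Big).\tag{6.3}$$
The equation for $b^{(j)}$ is a contraction in $\ell^\infty(\mathbb Z)$. It has a unique solution, which is stationary and depends only on earlier values of $w$. Put
$$v_t=v_t^{(1)}=w_t+\mu+b_t,\qquad b_t=\sum_jb_t^{(j)},\qquad y_t=\operatorname{sign}v_t .$$

Read (6.3) as a formula for $v^{(j+1)}$ in terms of $v^{(j)}$. By induction, $b_t^{(j)}$ is a function of the preceding $2^{j+1}-2$ values of $v$, and this function does not involve $\mu$. Given its past, $v_t$ is normal with mean $\mu+b_t$ and variance 1.

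**Lemma 6.1** *For both values of $\mu$, the sequence $(y_t)$ has $\phi_k\le a_k$. The two laws of $(y_1,\dots,y_m)$ are within total variation distance $1/2$.*

*Proof* Fix $\mu$ and consider two pasts of $v$ that agree in their last $n\ge0$ coordinates. Along a common continuation, the two values of $b_t^{(j)}$, $t\ge1$, can differ only if $2^{j+1}>n$ and $t\le2^{j+1}$. They differ by at most $2\lambda_j2^{-j/2}$.

Put $E_n^2=\sum_{2^{j+1}>n}\lambda_j^2$. By the chain rule, the relative entropy between the two laws of the entire future is at most
$$4\sum_{i,j:\ 2^{i+1},2^{j+1}>n}\lambda_i\lambda_j2^{-|i-j|/2}\le24E_n^2 .$$
By Pinsker's inequality their total variation distance is at most $4E_n$. In particular it is at most $1/16$ for any two pasts.

Let $k\ge2$ and $n=\lfloor\sqrt{k-1}\rfloor$. Starting from two arbitrary pasts, couple $n$ successive blocks of length $n$ maximally until one block agrees. From then on, couple the entire futures maximally. This gives $\phi_k\le16^{-n}+4E_n$.

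If $2^{j+1}>n$ and $2^p\le j<2^{p+1}$, then $k\le(n+1)^2\le4^{j+1}\le k_p$. So (6.1) gives $E_n\le a_k/64$. Also $16^{-n}\le1/(2k)\le a_k/2$. Hence $\phi_k\le a_k$. The case $k=1$ is trivial because $a_1=1$.

Starting from the same past, the relative entropy between the laws of $(v_1,\dots,v_m)$ for the two values of $\mu$ is $m\delta^2/2=1/8$. Their total variation distance is thus at most $1/4$. Changing the past adds at most $1/16$. □

**Lemma 6.2** *The two values of $\mathbb Ey_1$ differ by at least $c\,m^{-1/2}e^{c\Lambda_m(a)}$, where $c>0$ is absolute.*

*Proof* Build both processes from the same $w$. Let $\Delta^{(j)}$ be the value of $v^{(j)}$ for $\mu=\delta$ minus its value for $\mu=0$. This sequence is bounded and stationary, and $\Delta^{(J+1)}\equiv\delta$.

Let $G_{t,j}=2^{-j/2}\sum_{i=1}^{2^j}w_{t-i}$, a standard normal variable. For either value of $\mu$, the argument of $\tanh$ in (6.3) differs from $G_{t,j}$ by at most
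$$\delta2^{J/2}+\sum_{i\ge j}\lambda_i2^{(j-i)/2}\le2 .$$
Since $e^{-2|x|}\le\tanh'x\le1$, the mean value theorem gives
$$\Delta_t^{(j)}=\Delta_t^{(j+1)}+\lambda_j\vartheta_{t,j}2^{-j}\sum_{i=1}^{2^j}\Delta_{t-i}^{(j)},\qquad e^{-2|G_{t,j}|-4}\le\vartheta_{t,j}\le1 .$$
The Neumann series of this equation has nonnegative terms. Hence $\Delta^{(j)}\ge\Delta^{(j+1)}\ge\delta$.

For a positive random variable $W$ put $\mathcal G(W)=\exp\mathbb E\log W$. This functional is monotone, multiplicative and superadditive, and $\mathcal G(W)\le\mathbb EW$. By stationarity,
$$\mathcal G(\Delta_1^{(j)})\ge(1+e^{-6}\lambda_j)\,\mathcal G(\Delta_1^{(j+1)}).$$
Therefore $\mathbb E\Delta_1^{(1)}\ge\delta\prod_j(1+e^{-6}\lambda_j)$.

Finally, $\mathbb Ey_1=2\,\mathbb E\Phi(\mu+b_1)-1$, where $\Phi$ is the normal distribution function and $|\mu+b_1|\le1$. The two values of $\mu+b_1$ differ by $\Delta_1^{(1)}\ge0$. So the two means differ by at least $2\Phi'(1)\,\mathbb E\Delta^{(1)}_1$, and (6.2) completes the proof. □

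*Proof of Theorem 2.4* By Lemma 6.1, any test between the two sequences errs with probability at least $1/4$ under one of them. Apply this to the test that selects the mean closer to $\hat f$, and use Lemma 6.2. □

## 7 Learning rates

*Proof of Corollary 2.5* The quantity inside the absolute value changes by at most $2\beta+1/m$ when one sample point changes. By Theorem 2.3 it suffices to bound its expectation. We use a dyadic splitting, in the spirit of [4].

For $\ell\le m$, let $\Gamma(\ell)$ be the supremum of $|\mathbb E\sum_{i\le\ell}G(\mathbf z,z_i)|$ over bounded functions $G$ on $Z^\ell\times Z$ that are 1-Lipschitz in $\mathbf z$ and satisfy $\int G(\mathbf z,u)\,d\rho(u)=0$ for every $\mathbf z$. Subtracting $G(\mathbf z^\circ,u)$, for a fixed $\mathbf z^\circ$, does not change the expectation. So we may assume $|G|\le\ell$. In particular $\Gamma(1)\le1$, and the sum changes by at most $3\ell$ when one point changes.

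Replace the last $\lfloor\ell/2\rfloor$ points by an independent copy of that block. By Proposition 5.4, the expectation changes by at most $3\ell H\sqrt{2\ell}$. To justify this for general $Z$, apply Lemma 3.1 to the average of the two laws. After the replacement, conditioning on either half leaves a sum of the same form on the other half. Thus
$$\Gamma(\ell)\le\Gamma(\lceil\ell/2\rceil)+\Gamma(\lfloor\ell/2\rfloor)+5H\ell^{3/2}.$$
It follows that $\Gamma(m)\le CHm^{3/2}$ with $C$ absolute.

Take $G(\mathbf z,u)=\big(V(f_{\mathbf z},u)-\int V(f_{\mathbf z},\cdot)\,d\rho\big)/(2\beta)$. The expectation in question is at most $2C\beta H\sqrt m$ in absolute value. This is $m\beta/\sqrt{m_\phi}$ times a constant depending only on $g_0$. □

*Proof of Corollary 2.6* Put $h_f(z)=(f(x)-y)^2-(f_{\mathcal H}(x)-y)^2$. By convexity, $\mathbb Eh_f\ge\|f-f_{\mathcal H}\|_{\rho_X}^2$. For $t\ge u$ let
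$$\mathcal F_t=\{h_f:f\in\mathcal H,\ \|f-f_{\mathcal H}\|_{\rho_X}\le t\}.$$
This class is separable in the uniform norm, so Theorem 2.2 applies to it. Its members are bounded by $4M^2\le4mtu$. Contraction and the convexity of $\mathcal H$ give $R_m(\mathcal F_t)\le8M(t/u)\,mu^2/M=8mtu$.

Suppose that $\|f_{\mathbf z}-f_{\mathcal H}\|_{\rho_X}>t$. Let $f$ be the point at distance $t$ from $f_{\mathcal H}$ on the segment to $f_{\mathbf z}$. Then $\sum_ih_f(z_i)\le0$, while $\mathbb Eh_f\ge t^2$. By Theorem 2.2 and Markov's inequality, this has probability at most $12C_\varepsilon g\,m^\varepsilon u/t$. Choose $t$ to make the bound equal to $\eta$. □

*Proof of Corollary 2.7* Let $K_x=K(x,\cdot)$, and define
$$L_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i},\qquad f_\gamma=(L_K+\gamma I)^{-1}L_Kf_\rho,\qquad u_x=(L_K+\gamma I)^{-1/2}K_x .$$
Then $\|u_x\|_K^2\le b:=\kappa^2/\gamma$, $\ \mathbb E\|u_x\|_K^2=\mathcal N(\gamma)$, and $\|\mathbb E\,u_x\otimes u_x\|\le1$. The source condition gives $\|f_\gamma-f_\rho\|_{\rho_X}=O(\gamma^r)$ [20].

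Let $\mathcal F$ consist of the functions $\langle u_x,v\rangle_K^2$, with $v$ in a countable dense subset of the unit ball of $\mathcal H_K$. Apply Lemma 3.3(ii) in the span of the $m$ independent vectors, and symmetrize. This gives
$$R_m(\mathcal F)^2\le2b\log(2m)\big(m+2R_m(\mathcal F)\big),$$
so that $R_m(\mathcal F)=O\big(\sqrt{mb\log m}+b\log m\big)$.

Since $2r+s>1$, the ratio $m/b$ grows like a positive power of $m$. Theorem 2.2 with a sufficiently small $\varepsilon$ shows that, outside an event of probability $O(m^{-c})$,
$$\big\|(L_K+\gamma I)^{-1/2}(L_{\mathbf x}-L_K)(L_K+\gamma I)^{-1/2}\big\|\le\tfrac12.\tag{7.1}$$

Put $\xi(z)=(y-f_\gamma(x))u_x$. The normal equations for $f_{\mathbf z,\gamma}$ and $f_\gamma$ give
$$f_{\mathbf z,\gamma}-f_\gamma=(L_{\mathbf x}+\gamma I)^{-1}(L_K+\gamma I)^{1/2}\,\frac1m\sum_{i=1}^m\big(\xi(z_i)-\mathbb E\xi\big).$$
Since $\|f\|_{\rho_X}\le\|(L_K+\gamma I)^{1/2}f\|_K$, inequality (7.1) implies
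$$\|f_{\mathbf z,\gamma}-f_\gamma\|_{\rho_X}\le2\Big\|\frac1m\sum_{i=1}^m\big(\xi(z_i)-\mathbb E\xi\big)\Big\|_K .$$
Moreover,
$$\mathbb E\|\xi\|_K^2\le M^2\mathcal N(\gamma)+b\,\|f_\gamma-f_\rho\|_{\rho_X}^2=O(\gamma^{-s}+\gamma^{2r-1})=O(m\gamma^{2r}).$$
Lemma 3.3(i) and Chebyshev's inequality finish the proof. □

## 8 Discussions

For stationary uniformly mixing samples, Rademacher averages and uniform stability both extend with a loss of at most $m^{o(1)}$, however slowly the coefficients decay. For bounded differences, the worst case loss is governed by $\sum\phi_k/(k\sqrt{\log k})$.

The results have several limits. They use stationarity and the uniform mixing condition for the entire future, and they make no claim for $\alpha$-mixing samples, for which the conjecture in [21] was stated. We recover the leave one out exponent for (1.1), but we do not extend leave one out analysis to arbitrary algorithms. The processes in Theorem 2.4 depend on $m$, and the constants $c_1$ and $c_2$ are far apart.

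Finally, Theorem 2.4 with $a_k=\max\{1/k,\phi_*\}$ shows that the factor $m^\varepsilon$ in Theorem 2.2 cannot be replaced by a power of $\log m$. We do not know whether it can be replaced by $e^{O(\sqrt{\log m})}$.
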